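\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\title{Quantum stochastic convex optimization at the cost of the noise}
\author{Claude}
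\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an $L$-Lipschitz convex function on $\R^d$, with a minimizer of norm at most $R$, using a quantum stochastic gradient oracle of variance $\sigma^2$. With $S=\sigma R/\epsilon$, we find an $\epsilon$-optimal point in $\tO(\sqrt d\,S+d^{5/4}\sqrt S+d)$ queries, where $L$ appears only in logarithms. This improves the $\tO(d^{3/2}(L+\sigma)R/\epsilon)$ bound of Sidford and Zhang and, for $S\gg\sqrt d$, the $\tO(dS+d)$ bound of Marsden, O'Carroll, Sidford, and Zhang. It is optimal up to logarithmic factors when $S\gtrsim d^{3/2}$ and $L\ge\sigma$. Our algorithm first approximates a sublevel set within a factor $O(d)$ by a polytope with $\tO(d)$ vertices. It then runs a momentum method, adapted to that polytope, whose steps cost a small fraction of a query each.
\end{abstract}

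\section{Introduction}

Two things make stochastic convex optimization (SCO) expensive. The gradient noise $\sigma$ has to be averaged out, and the objective may be steep, with Lipschitz constant $L\gg\sigma$. Stochastic gradient descent (SGD) pays polynomially for both and uses $O((L+\sigma)^2R^2/\epsilon^2)$ queries. Cutting plane methods pay only logarithmically for $L$, but they average the noise afresh for each of their $\tO(d)$ cuts.

Sidford and Zhang~\cite{SZ} showed that quantum access to stochastic gradients improves the dependence on $\epsilon$. For an oracle with second moment at most $L^2$, their main theorem gives $\tO(\min\{d^{5/8}(LR/\epsilon)^{3/2},d^{3/2}LR/\epsilon\})$ queries. They also proved a lower bound of $\Omega(\sqrt d\,LR/\epsilon)$ for small $\epsilon$, and asked for the correct dependence on $d$. Marsden, O'Carroll, Sidford, and Zhang~\cite{MOSZ} separated $\sigma$ from $L$ and obtained $\tO(dS+d)$ queries, where $S=\sigma R/\epsilon$. In comparison, estimating one gradient to accuracy $\epsilon/R$ takes $\tO(\sqrt d\,S)$ queries~\cite{CHJ}.

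This leads to our question: \emph{can a convex function, however steep, be minimized for the price of estimating one gradient?} We show that it can once $S\ge d^{3/2}$, and we improve on~\cite{MOSZ} throughout the range $S\gg\sqrt d$.

\paragraph{General notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\B_r$ for the ball of radius $r$ about the origin, and $\|g\|_C=(g^\top Cg)^{1/2}$. A point $x$ is \emph{$\epsilon$-optimal} if $f(x)\le f^*+\epsilon$, where $f^*=\min f$. The notation $\tO$ hides factors polylogarithmic in $d$, $LR/\epsilon$, and $S$.

\subsection{Quantum stochastic optimization oracles}

We work with the oracle of~\cite{SZ,MOSZ}.

\begin{definition}[QSGO]
A \emph{quantum stochastic gradient oracle} for $f\colon\R^d\to\R$ is a unitary $O_g$, controlled on its first register, such that
\[
O_g\ket{x}\ket{0}=\ket{x}\int\sqrt{p_x(v)\,\mathrm dv}\;\ket{v}\ket{\mathrm{garbage}(x,v)},
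\]
where a sample $g(x)\sim p_x$ has mean $\nabla f(x)$. It has \emph{variance $\sigma^2$} if $\E\|g(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$. A query is one use of $O_g$ or $O_g^{-1}$.
\end{definition}

As in those papers, registers hold real vectors and the input function is differentiable. Our subroutines only need the mean of the oracle to be a subgradient, and for auxiliary convex functions $\nabla$ denotes that subgradient. We count queries only. Operations that do not depend on the oracle are free and exact.

\subsection{Results}

\begin{problem}[Quantum SCO]\label{prob:sco}
Let $f\colon\R^d\to\R$ be convex and $L$-Lipschitz with a minimizer $x^*\in\B_R$, and let $0<\epsilon\le LR$. Given a QSGO for $f$ with variance $\sigma^2$, output an $\epsilon$-optimal point with probability at least $2/3$.
\end{problem}

\begin{theorem}\label{thm:main}
Let $S=\sigma R/\epsilon$. Problem~\ref{prob:sco} can be solved with an expected
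\begin{equation}\label{eq:main}
\tO\big(\sqrt d\,S+d^{5/4}\sqrt S+d\big)
\end{equation}
queries, and in particular with $\tO(\sqrt d\,S+d^2)$ queries. It can also be solved with $\tO(\sqrt d\,(L+\sigma)R/\epsilon)$ queries.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Queries & Dependence on $L$ & Method\\ \hline\hline
$((L+\sigma)R/\epsilon)^2$ & polynomial & SGD\\
$d^{5/8}((L+\sigma)R/\epsilon)^{3/2}$ & polynomial & Sidford and Zhang~\cite{SZ}\\
$d^{3/2}(L+\sigma)R/\epsilon$ & polynomial & Sidford and Zhang~\cite{SZ}\\
$dS+d$ & polylogarithmic & Marsden et al.~\cite{MOSZ}\\ \hline
$\sqrt d\,S+d^{5/4}\sqrt S+d$ & polylogarithmic & \textbf{Theorem~\ref{thm:main}}\\
$\sqrt d\,(L+\sigma)R/\epsilon$ & polynomial & \textbf{Theorem~\ref{thm:main}}\\ \hline
\end{tabular}
\caption{Query bounds for Problem~\ref{prob:sco}, up to logarithmic factors.}
\end{table}

Our main result is~\eqref{eq:main}. For $S\ge\sqrt d$ it saves a factor of $\min\{\sqrt d,\,S^{1/2}d^{-1/4}\}$ over~\cite{MOSZ}. The lower bound of~\cite[Theorem 2]{SZ}, applied with second moment $\sigma^2$, shows that $\Omega(\sqrt d\,S)$ queries are necessary when $L\ge\sigma$ and $S\ge100\sqrt d$. Hence~\eqref{eq:main} is optimal up to logarithms for $S\gtrsim d^{3/2}$ and $L\ge\sigma$. The second bound is a by-product of the proof. It matches the same lower bound in the original setting $L=\sigma$ of~\cite{SZ}.

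\paragraph{Techniques.}
We use cutting planes only at a coarse accuracy $\beta\ge\epsilon$, where they are affordable, to learn the shape of a sublevel set. The output is a set of $\tO(d)$ points of low function value whose convex hull, dilated by $O(d)$, contains $x^*$. Quantum search lets us test all of these points for roughly the price of one cut. It matters that we keep the polytope, since passing to an inscribed ellipsoid can lose a further factor of $\sqrt d$.

We then reach accuracy $\epsilon$ with a momentum method. Its kinetic energy measures the true gradient against the polytope and the noise against the Euclidean ball. The momentum is shared among logarithmically many particles, which collide on dyadic time scales. An entropy bound shows that the collisions add little error. They also keep the wave function of the momentum smooth, so the phase that implements a step along the \emph{exact} gradient is small and cheap to apply.

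The two phases cost $\tO(d\sigma R/\beta+d^{3/2})$ and $\tO(\sqrt d\,S+d^{3/2}\beta/\epsilon)$ queries. Balancing them gives the term $d^{5/4}\sqrt S$.

\paragraph{Limitations.}
We do not know whether~\eqref{eq:main} is optimal for $S\ll d^{3/2}$. Our algorithm queries superpositions of points and stays coherent over many steps. We make no claim about its gate complexity.

\subsection{Additional related work}

\paragraph{Quantum convex optimization.}
Luo et al.~\cite{LLAZL} extend quantum SCO to heavy-tailed noise, and Chakrabarti et al.~\cite{CHW} study quantum dynamics with noisy function values. Childs~\cite{Childs} and Augustino et al.~\cite{ACF} prove lower bounds nearly linear in $d$ for noiseless quantum convex optimization.

\paragraph{Quantum mean estimation and transducers.}
Encoding a gradient or a mean as a linear phase is due to Jordan~\cite{Jordan} and Cornelissen et al.~\cite{CHJ}. Section~\ref{sec:phase} combines the arctangent phases of Kothari and O'Donnell~\cite{KO} with the transducers of Belovs, Jeffery, and Yolcu~\cite{BJY}. Transducers for scalar mean estimation also appear in~\cite{CAG}.

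\paragraph{Classical ingredients.}
The position update in Section~\ref{sec:descent} comes from accelerated mirror descent and anytime online-to-batch conversion~\cite{KBB,Cutkosky}. Collisions that conserve a sum are familiar from statistical mechanics~\cite{KMP}, and Lemma~\ref{lem:work} is an inequality of Jarzynski type~\cite{Jarzynski}. The dyadic schedule is inspired by the binary tree mechanism of differential privacy~\cite{DNPR,CSS}. Section~\ref{sec:round} regularizes the method of inscribed ellipsoids~\cite{TKE}. It uses John's contact points~\cite{John}, rounding by shallow cuts~\cite{GLS}, and the observation of~\cite{MOSZ} that a cut need only be accurate in a few fixed directions. Section~\ref{sec:main} tames gradients by rescaling about an interior point, in the spirit of radial methods~\cite{Renegar}.

\subsection{Paper organization}

Section~\ref{sec:phase} shows how to apply many small gradient phases with few queries. Section~\ref{sec:descent} builds the momentum method on this tool, and Section~\ref{sec:round} gives the rounding procedure. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} lists open problems.

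\section{Quantum phase accumulation}\label{sec:phase}

We first show that a circuit containing many small exact-gradient phases can be simulated at a cost that depends on their total size and not on their number. Let $\cH$ be the state space of a collection of registers, two of which hold vectors $x,y\in\R^d$.

\begin{theorem}\label{thm:phase}
Let $\eta,\Gamma,\delta>0$. Fix a state $\psi_0\in\cH$ and unitaries $\cU_1,\dots,\cU_T$ that do not depend on the oracle. Given a QSGO $g$ for a function $F$, define
\[
\psi_t=e^{i\eta\ip{y}{\nabla F(x)}}\,\cU_t\psi_{t-1}.
\]
Suppose that for every $t$ we have $\E\ip{y}{g(x)}^2\le\Gamma^2$, where $(x,y)$ is obtained by measuring $\cU_t\psi_{t-1}$ and $g(x)$ is a fresh sample. Then any fixed measurement of $\psi_T$ can be sampled within total variation distance $\delta$ using $O(1+\eta T\Gamma/\delta^2)$ queries.
\end{theorem}

Let $\cG$ be the space of the oracle's output and garbage registers, and put $\iota\chi=\chi\otimes\ket0\in\cH\otimes\cG$. Let $Z$ be multiplication by $\ip{y}{v}/\Gamma$, where $v$ is the output register, and set
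\[
A=O_g^{-1}ZO_g,\qquad \mathcal C=(1+iA)(1-iA)^{-1},\qquad m=\ip{y}{\nabla F(x)}/\Gamma .
\]
The unitary $\mathcal C$ costs two queries, as does its controlled version. By the definition of a QSGO,
\begin{equation}\label{eq:moments}
\iota^*A\iota\chi=m\chi,\qquad \|A\iota\chi\|^2=\Gamma^{-2}\int|\chi|^2\,\E_g\ip{y}{g(x)}^2 .
\end{equation}
For $a>0$, let $\cR$ be the reflection of $\cH\oplus(\cH\otimes\cG)$ that fixes the subspace $\{\chi\oplus a\iota\chi:\chi\in\cH\}$ and negates its orthogonal complement. It does not depend on the oracle. The next lemma applies one small phase with the help of a short \emph{catalyst} vector, which is returned unchanged.

\begin{lemma}\label{lem:gadget}
If $\|\psi\|=1$ and $\|A\iota\psi\|\le1$, then some $\zeta$ with $\|\zeta\|^2\le2a^2$ satisfies
\[
\cR(\psi\oplus\mathcal C\zeta)=e^{2i\arctan(a^2m)}\psi\oplus\zeta .
\]
\end{lemma}

\begin{proof}
Take $\chi=\psi/(1-ia^2m)$ and $\zeta=a(1-iA)\iota\chi$. Since $|\chi|\le|\psi|$ pointwise, \eqref{eq:moments} gives $\|\zeta\|^2=a^2(\|\chi\|^2+\|A\iota\chi\|^2)\le2a^2$. Now
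\[
\psi\oplus\mathcal C\zeta=(\chi\oplus a\iota\chi)+i\big((-a^2m\chi)\oplus aA\iota\chi\big).
\]
The first term lies in the fixed subspace, and by~\eqref{eq:moments} the second is orthogonal to that subspace. Negating the second term gives $(1+ia^2m)\chi\oplus\zeta$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Let $n$ be a large integer and $a^2=\eta\Gamma/(2n)$. For each $t$, apply Lemma~\ref{lem:gadget} $n$ times in succession, starting from $\cU_t\psi_{t-1}$. Its hypothesis holds each time, because a phase does not change $|\psi|$. The total phase $2n\arctan(a^2m)$ differs from $\eta\Gamma m$ by at most $(\eta\Gamma m)^2/(4n)$. Since $|e^{i\alpha}-1|^2\le2|\alpha|$ and $\E m^2\le1$, the resulting state is within $\eta\Gamma/\sqrt n$ of $\psi_t$.

Let $\zeta\in(\cH\otimes\cG)^{\oplus nT}$ be the direct sum of all these catalysts, so that $\|\zeta\|^2\le\eta T\Gamma$. Define a unitary $\cT$ on $\cH\oplus(\cH\otimes\cG)^{\oplus nT}$ in two parts. First, apply $\mathcal C$ to every catalyst summand. Second, for $t=1,\dots,T$, apply $\cU_t$ to the summand $\cH$, and then apply $\cR$ between $\cH$ and each of the $n$ summands belonging to step $t$, in order. The direct sum is realized by an index register, so the first part is a single controlled $\mathcal C$. Thus $\cT$ costs two queries. By the triangle inequality,
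\[
\|\cT(\psi_0\oplus\zeta)-\psi_T\oplus\zeta\|\le\eta T\Gamma/\sqrt n .
\]

We remove the catalyst as in~\cite[Theorem 3.2]{BJY}. Use $k$ summands $\cH$ and one catalyst space, and apply $\cT$ to each of the $k$ summands in turn, together with the catalyst space. This maps $(\psi_0^{\oplus k}\oplus\zeta)/\sqrt k$ to within $\eta T\Gamma\sqrt{k/n}$ of $(\psi_T^{\oplus k}\oplus\zeta)/\sqrt k$. It therefore maps the known state $(\psi_0^{\oplus k}\oplus0)/\sqrt k$ to within
\[
2\|\zeta\|/\sqrt k+\eta T\Gamma\sqrt{k/n}
\]
of $(\psi_T^{\oplus k}\oplus0)/\sqrt k$, which is $\psi_T$ tensored with a fixed state. For $k=\lceil16\eta T\Gamma/\delta^2\rceil$ and $n$ large enough, this error is at most $\delta$. We have used $2k$ queries.
\end{proof}

\section{Quantum descent with colliding momenta}\label{sec:descent}

This section gives an optimizer for a geometry that mixes a polytope with a ball. Fix $D>0$ and a finite set $V=-V$ that spans $\R^d$, and define
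\[
\mathcal D=\conv(V)\cap\B_D,\qquad
\|e\|_*=\min_{e_1+e_2=e}\Big(\max_{v\in V}\ip{v}{e_1}+D\|e_2\|\Big).
\]

\begin{theorem}\label{thm:descent}
Let $\phi\colon\R^d\to[0,\infty)$ be convex and $L$-Lipschitz with a QSGO $g$. Let $0<\Delta\le LD$ and $0<\delta\le1/2$. Suppose that
\begin{enumerate}
\item $\phi(0)\le4\Delta$;
\item $\phi(u)\le\delta\Delta$ for some unknown $u$ with $2u\in\mathcal D$;
\item $\E\|g(x)\|_*^2\le G^2(\Delta+\phi(x))^2$ for all $x$.
\end{enumerate}
Then, with probability at least $1-21\delta$, we can find $x$ with $\phi(x)\le\Delta/2$ using
\[
(1+\sqrt d\,G)\cdot\poly\big(1/\delta,\ \log(|V|dLD/\Delta)\big)
\]
queries.
\end{theorem}

Let $r=\delta\Delta/L$ and $F(x)=\E\,\phi(x+r\omega)$, with $\omega$ uniform in $\B_1$. Then $F$ is convex and $\phi\le F\le\phi+\delta\Delta$. Its gradient is the average of $(d/r)\phi(x+r\omega)\omega$ over the unit sphere, so it is $\ell$-Lipschitz with $\ell=dL/r$. Let $T=2^J$ be the least power of two with $T\ge2\ell D^2/(\delta^2\Delta)$, and set
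\[
\eta=\frac1{\delta T},\qquad
\mu=\frac{\Delta}{(J+1)(1+\ln|V|)},\qquad
\tau=\frac{\Delta}{d\,\big(2/\delta+\ln(D/r)+2(J+1)\big)} .
\]
Note that $r\le D$, $\eta\le1/2$, and $\tau\le\Delta/4$. Our kinetic energy is
\[
\Phi(p)=\min_{p_1+p_2=p}\Big[\mu\ln\Big(\frac1{|V|}\sum_{v\in V}e^{\ip{v}{p_1}/\mu}\Big)+\sqrt{\mu^2+D^2\|p_2\|^2}-\mu\Big].
\]
It is convex, nonnegative, and $D$-Lipschitz, and $\Phi(0)=0$. Moreover,
\begin{align}
\Phi(p)&\ge\ip{z}{p}-\Delta/(J+1)\qquad\text{for all }z\in\mathcal D,\label{eq:growth}\\
\Phi(p+e)+\Phi(p-e)-2\Phi(p)&\le\|e\|_*^2/\mu .\label{eq:smooth}
\end{align}
For~\eqref{eq:growth}, the part of the bracket involving $p_1$ is at least $\ip{z}{p_1}-\mu\ln|V|$, and the rest is at least $\ip{z}{p_2}-\mu$. For~\eqref{eq:smooth}, perturb an optimal split of $p$ to $(p_1\pm e_1,p_2\pm e_2)$. The second derivatives of the two parts along $e_1$ and $e_2$ are at most $\max_v\ip{v}{e_1}^2/\mu$ and $D^2\|e_2\|^2/\mu$, respectively.

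In particular, $\Phi$ is differentiable and there is a probability density $\pi\propto e^{-\Phi/\tau}$. We first describe an ideal random process that uses exact gradients.

\begin{algorithm}[Descent with colliding momenta]\label{alg:descent}
Draw $x_0$ uniformly from $\B_r$ and $p_0,\dots,p_J\sim\pi$, all independently. For $t=1,\dots,T$:
\begin{enumerate}
\item \emph{Collide.} For $j=J-1,\dots,0$ in this order, if $2^j$ divides $t-1$, do the following. Let $w=p_j+p_{j+1}$, archive the old value of $p_j$, and replace $(p_j,p_{j+1})$ by $(p,w-p)$, where $p$ has density
\[
\kappa(p\mid w)=\pi(p)\pi(w-p)/(\pi*\pi)(w).
\]
\item \emph{Kick.} Set $p_0\leftarrow p_0-\eta\nabla F(x_{t-1})$.
\item \emph{Drift.} Set $x_t=(1-\eta)x_{t-1}+\eta\nabla\Phi(p_0)$.
\end{enumerate}
Output $x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.
\end{algorithm}

All iterates lie in $\B_D$. We show that the process converges (Lemmas~\ref{lem:work} and~\ref{lem:converge}) and that its kicks are cheap to simulate (Lemma~\ref{lem:density}).

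Let $\Phi_u(p)=\Phi(p)-\ip up$. Let $W_t$ be the sum, over the first $t$ kicks, of $\Phi_u(p_0)$ before the kick minus $\Phi_u(p_0)$ after it.

\begin{lemma}\label{lem:work}
For every $t\le T$, we have $\E\exp\big((W_t-2\Delta)/(2\tau)\big)\le1$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:growth} with $z=\pm2u$, and use $\Phi(p)/2\ge\Phi(p/2)$. This gives
\begin{equation}\label{eq:mgf}
\E_{p\sim\pi}\,e^{\pm\ip up/\tau}\le e^{\Delta/(2(J+1)\tau)}\frac{\int e^{-\Phi/(2\tau)}}{\int e^{-\Phi/\tau}}\le 2^de^{\Delta/(2(J+1)\tau)}=:M .
\end{equation}
Let $P$ be the sum of the initial momenta, and let
\[
\nu(x,p_0,\dots,p_J)=\prod_{j=0}^J\pi(p_j)e^{\ip{u}{p_j}/\tau}.
\]
Weight each run by $e^{(\ip uP+W)/\tau}$, where $W$ is the sum accumulated so far, and consider the weighted density of the current position and momenta. Initially it is at most $\nu/\vol(\B_r)$. Suppose it is at most $b\nu$ before some operation.
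\begin{itemize}
\item After a collision it is at most $b\nu$. Indeed, $\kappa(\cdot\mid w)$ is the conditional law of $p_j$ under $\nu$ given $p_j+p_{j+1}=w$, so the collision is a Markov kernel that preserves $\nu$.
\item After a kick it is at most $b\nu$. The kick preserves Lebesgue measure, and it multiplies the weight by the ratio of the new value of $\nu$ to the old one.
\item After a drift it is at most $(1-\eta)^{-d}b\nu$, because $\nu$ does not depend on $x$.
\end{itemize}
We have $(1-\eta)^{-T}\le e^{2/\delta}$ and $x_t\in\B_D$. Integrating the density therefore gives
\[
\E\,e^{(\ip uP+W_t)/\tau}\le e^{2d/\delta}(D/r)^dM^{J+1}.
\]
Also $\E e^{-\ip uP/\tau}\le M^{J+1}$ by~\eqref{eq:mgf}. The Cauchy--Schwarz inequality now yields
\[
2\tau\ln\E e^{W_t/(2\tau)}\le d\tau\big(2/\delta+\ln(D/r)+2(J+1)\ln2\big)+\Delta\le2\Delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:converge}
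We have $\E F(x_t)^2\le(11\Delta)^2$ for every $t\le T$, and $\frac1T\sum_{t=0}^{T-1}\E F(x_t)\le10\delta\Delta$.
\end{lemma}

\begin{proof}
Consider step $t$. Write $h=\nabla F(x_{t-1})$, and let $p_0$ be the momentum after the kick. Using convexity of $\Phi$, then the drift formula, then smoothness and convexity of $F$, we get
\begin{align*}
W_t-W_{t-1}&\ge\eta\ip{h}{\nabla\Phi(p_0)-u}
=\ip{h}{x_t-x_{t-1}}+\eta\ip{h}{x_{t-1}-u}\\
&\ge F(x_t)-F(x_{t-1})-2\ell\eta^2D^2+\eta\big(F(x_{t-1})-F(u)\big).
\end{align*}
Our parameters satisfy $2\ell\eta^2D^2T\le\Delta$, $F(x_0)\le5\Delta$, and $\eta TF(u)\le2\Delta$. Summing over steps gives
\[
F(x_t)+\eta\sum_{s=0}^{t-1}F(x_s)\le8\Delta+W_t .
\]
By Lemma~\ref{lem:work}, $\E W_t\le2\Delta$ and $\E(W_t-2\Delta)_+^2\le8\tau^2\le\Delta^2$. Both claims follow, since $F\ge0$ and $\eta T=1/\delta$.
\end{proof}

The \emph{registers} of the process are the current position, the momenta, and the archive. The purpose of the dyadic schedule is to keep their joint density smooth in $p_0$.

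\begin{lemma}\label{lem:density}
Let $\rho$ be the joint density of the registers just before a kick, viewed as a function of $p_0$ with all other registers fixed. Then for every $e\in\R^d$,
\[
\rho(p_0+e)\,\rho(p_0-e)\ge\rho(p_0)^2\exp\Big(-\frac{2J+1}{\mu\tau}\|e\|_*^2\Big).
\]
\end{lemma}

\begin{proof}
The registers determine the whole history. Kicks and drifts are invertible, and a collision is undone by restoring $p_j$ from the archive and giving the rest of $w$ to $p_{j+1}$. Each of these maps scales Lebesgue measure by a constant. Hence $\rho$ is a constant times
\begin{equation}\label{eq:product}
\mathbf 1\{x_0\in\B_r\}\ \prod_{j=0}^J\pi(p_j^{\mathrm{initial}})\prod_{\text{past collisions}}\kappa(p\mid w),
\end{equation}
evaluated on the reconstructed history.

Add $e$ to the current $p_0$ and reconstruct the history backwards. Suppose one member of a pair $(p_j,p_{j+1})$ is shifted by $e$ just after their collision. Then just before it only $p_{j+1}$ is shifted, since the archive is fixed. The operation preceding the kick is a collision of $(p_0,p_1)$. So the shift leaves $p_0$ at once and never returns, and all earlier kicks and positions are unchanged.

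We count the collisions that the shift meets. Let $t$ be the current step. For $j<J$, let $t_j\le t$ be the last step at which $(p_j,p_{j+1})$ collided, and put $t_J=1$. Going backwards, the shift moves from $p_j$ to $p_{j+1}$ at step $t_j$ and stays there until step $t_{j+1}$. Since $t_j\in\{t_{j+1},t_{j+1}+2^j\}$, it meets at most two collisions of the pair $(p_j,p_{j+1})$. It ends on the initial $p_J$.

Thus at most $2J+1$ factors of~\eqref{eq:product} depend on $e$. Up to a constant, each has the form $\pi(q+e)$ or $\pi(q+e)/(\pi*\pi)(w+e)$. By~\eqref{eq:smooth},
\[
\pi(q+e)\pi(q-e)\ge\pi(q)^2e^{-\|e\|_*^2/(\mu\tau)} .
\]
Convolutions of log-concave densities are log-concave~\cite{Prekopa}, so $(\pi*\pi)(w+e)\,(\pi*\pi)(w-e)\le(\pi*\pi)(w)^2$. Multiplying over the factors proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Choose the output time in advance. We run Algorithm~\ref{alg:descent} up to that time on the wave function $\sqrt\rho$, where $\rho$ is the density of the registers.

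The initial state is known. A collision prepares $\sqrt{\kappa(\cdot\mid w)}$ in a fresh register, controlled on $w$, and then makes a linear change of variables. A drift is an invertible change of variables. Both are unitaries that do not depend on the oracle. A kick translates $p_0$. After a Fourier transform from $p_0$ to a variable $y$, it is multiplication by $e^{i\eta\ip{y}{\nabla F(x)}}$. The circuit therefore has the form required by Theorem~\ref{thm:phase}. As the QSGO for $F$ we use $g_F(x)=g(x+r\omega)$, which costs one query with $\omega$ held in a garbage register.

It remains to find $\Gamma$. Just before a kick, condition on all registers other than $p_0$, including $x$, and normalize $\rho$. By Plancherel's theorem and Lemma~\ref{lem:density},
\[
\E\cos(2\ip ye)=\int\sqrt{\rho(p_0+e)\rho(p_0-e)}\,\mathrm dp_0\ge1-\frac{2J+1}{2\mu\tau}\|e\|_*^2 .
\]
Replace $e$ by $se$ and let $s\to0$. Fatou's lemma gives
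\[
\E\big[\ip ye^2\,\big|\,x\big]\le\frac{2J+1}{4\mu\tau}\|e\|_*^2\qquad\text{for all }e\in\R^d .
\]
Given $x$, a fresh sample $g_F(x)$ is independent of $y$. By the third hypothesis it satisfies $\E\|g_F(x)\|_*^2\le G^2(2\Delta+F(x))^2$. By Lemma~\ref{lem:converge} we may therefore take
\[
\Gamma=13G\Delta\sqrt{\frac{2J+1}{4\mu\tau}}=\sqrt d\,G\cdot\poly\big(1/\delta,\log(|V|dLD/\Delta)\big).
\]
Theorem~\ref{thm:phase} now samples the output within distance $\delta$ using $O(1+\Gamma/\delta^3)$ queries. By Lemma~\ref{lem:converge} and Markov's inequality, the ideal output has $\phi(x)>\Delta/2$ with probability at most $20\delta$.
\end{proof}

\section{Quantum rounding by cutting planes}\label{sec:round}

We now construct the polytope to which Theorem~\ref{thm:descent} will be applied. In this section $f$ is as in Problem~\ref{prob:sco}, and $K=\lceil\log_2(3LR/\epsilon)\rceil$. Here $\tO$ also hides polylogarithmic factors in the inverse failure probabilities.

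\begin{theorem}\label{thm:round}
Let $\beta\ge\epsilon$, and let a $\beta$-optimal point $a\in\B_R$ be given. Using an expected $\tO(d\sigma R/\beta+d^{3/2})$ queries, we can compute $c\in\R^d$ and a set $U=-U\subset\B_R$ of $\tO(d)$ vectors spanning $\R^d$ such that, with probability at least $1-\delta$:
\begin{enumerate}
\item $f(c+u)\le f^*+(5K+8)\beta$ for all $u\in U$;
\item $a-c$ and $x^*-c$ lie in $24d\cdot\conv(U)$, and $\|c\|\le2R$.
\end{enumerate}
\end{theorem}

\subsection{Properties of regularized inscribed ellipsoids}

Let $\varrho=R/\sqrt d$. Consider a polyhedron $P=\{x:\ip{g_i}{x}\le b_i\text{ for }i\le N\}$ with nonempty interior and all $g_i\ne0$. Write $s_i(c)=b_i-\ip{g_i}{c}$, and define
\begin{equation}\label{eq:program}
\Psi(P)=\max\Big\{\ln\det C-\frac{\|c\|^2+\tr C}{\varrho^2}\ :\ C\succ0,\ \ \|g_i\|_C\le s_i(c)\text{ for all }i\Big\}.
\end{equation}
The constraints say that $c+C^{1/2}\B_1\subset P$. The maximum is attained, because the superlevel sets of the objective are compact. For a maximizer $(c,C)$, let $(e_k)$ be an orthonormal eigenbasis of $C$, and set
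\[
U=\tfrac14\big\{\pm Cg_i/\|g_i\|_C:i\le N\big\}\ \cup\ \tfrac14\big\{\pm C^{1/2}e_k:k\le d\big\}\ \subset\ \tfrac14C^{1/2}\B_1 .
\]

\begin{lemma}\label{lem:john}
We have $U\subset\B_{\varrho/4}$. If $x\in P\cap\B_R$, then $\|c\|\le2R$ and $x-c\in24d\cdot\conv(U)$.
\end{lemma}

\begin{proof}
Write the constraints as $\ln(g_i^\top Cg_i)\le2\ln s_i(c)$. Shrinking $C$ strictly relaxes all of them to first order, so Lagrange multipliers $\lambda_i\ge0$ exist. They vanish unless $\|g_i\|_C=s_i:=s_i(c)$, and they satisfy
\[
C^{-1}=\frac{I}{\varrho^2}+\sum_i\lambda_i\frac{g_ig_i^\top}{s_i^2},\qquad
\frac{c}{\varrho^2}+\sum_i\lambda_i\frac{g_i}{s_i}=0 .
\]
The first identity gives $C\preceq\varrho^2I$, and hence $U\subset\B_{\varrho/4}$. Multiplying it by $C$ and taking the trace gives $\sum_i\lambda_i\le d$.

Let $w=x-c$ and $t_i=\ip{g_i}{w}/s_i\le1$. By the second identity,
\[
\sum_i\lambda_it_i=(\|c\|^2-\ip cx)/\varrho^2 .
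\]
The left side is at most $d$, which forces $\|c\|\le2R$. The right side is at least $-\|x\|^2/(4\varrho^2)\ge-d/4$. Therefore $\sum_i\lambda_i|t_i|\le\sum_i\lambda_i(2-t_i)\le3d$. Finally, the first identity gives
\[
w=\sum_k\frac{\ip{C^{1/2}e_k}{w}}{\varrho^2}\,C^{1/2}e_k+\sum_i\lambda_it_i\,\frac{Cg_i}{s_i}.
\]
The coefficients in the first sum have $\ell_1$ norm at most $\sqrt d\,\|w\|/\varrho\le3d$. Hence $w\in6d\cdot\conv(4U)$.
\end{proof}

\begin{lemma}\label{lem:progress}
Let $P'=P\cap\{x:\ip{g}{x-c}\le b\}$, where $g\ne0$ and $b\le\frac12\|g\|_C$. If $P'$ has nonempty interior, then $\Psi(P')\le\Psi(P)-1/100$.
\end{lemma}

\begin{proof}
Change coordinates linearly so that $C=I$. The objective becomes $\ln\det C-c^\top Mc-\tr(MC)$ plus a constant, for some $M\succ0$. Let $(c',B^2)$ be a maximizer for $P'$, where $B\succ0$ has eigenvalues $\gamma_k$. Put $z=(c'-c)/2$, and consider the pairs
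\[
\big(c+z,\ (I+B)^2/4\big)\qquad\text{and}\qquad\big(c+z,\ B+zz^\top\big).
\]
Both are feasible for $P$. For the first this is the triangle inequality. For the second,
\[
g_i^\top Bg_i+\ip{g_i}{z}^2\le s_i(c)s_i(c')+\tfrac14\big(s_i(c)-s_i(c')\big)^2=s_i(c+z)^2 .
\]
The matrices $(I+B)^2/4$ and $B$ are both at most $(I+B^2)/2$. Also,
\[
(c+z)^\top M(c+z)+z^\top Mz=\tfrac12\big(c^\top Mc+c'^\top Mc'\big).
\]
So the penalty of each pair is at most the average of the penalties of the two maximizers. Comparing log-determinants, we obtain
\[
\frac{\Psi(P)-\Psi(P')}2\ge\max\Big\{\sum_k\ln\frac{(1+\gamma_k)^2}{4\gamma_k},\ \ \ln\big(1+z^\top B^{-1}z\big)\Big\}.
\]
Every term of the sum is nonnegative. Suppose the left side is below $1/200$. Then all $\gamma_k$ lie in $(0.8,1.25)$, and consequently $\|z\|<0.08$. The new constraint then gives $0.8\|g\|\le\|Bg\|\le b-2\ip gz\le0.66\|g\|$, a contradiction.
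\end{proof}

\subsection{Query complexity of quantum rounding}

We use two known estimators.

\begin{lemma}\label{lem:estimators}
Given a QSGO with variance $\sigma^2$, the following hold for all $x\in\R^d$, $\alpha>0$, and $\xi\in(0,1/2)$.
\begin{enumerate}
\item \textup{(\cite[Theorem 1.1]{KO}, repeated with a median.)} For a given $u$, one can estimate $\ip{\nabla f(x)}{u}$ within $\alpha$, with failure probability $\xi$, using $O((1+\sigma\|u\|/\alpha)\log(1/\xi))$ queries.
\item \textup{(\cite[Theorem 6]{MOSZ}.)} With an expected $\tO(1+\sigma/\alpha)$ queries, one can compute $\hat g$ such that $\Pr[|\ip{\hat g-\nabla f(x)}{w}|>\alpha]\le\xi$ for every fixed unit vector $w$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[Quantum rounding]\label{alg:round}
Start with $P=\R^d$ and repeat the following steps.
\begin{enumerate}
\item Compute $(c,C)$ and $U$ from~\eqref{eq:program}.
\item For $k=1,\dots,K$, let $y_k=c+2^{-k}(a-c)$, and estimate $\ip{\nabla f(y_k)}{c-y_k}$ within $\beta$. If some estimate is at least $4\beta$, set $u=0$ and go to Step 4.
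\item Write $\alpha_u=\ip{\nabla f(c+u)}{u}$. By quantum search, either find $u\in U$ with $\alpha_u\ge4\beta$, or conclude that $\alpha_u\le6\beta$ for all $u\in U$. In the second case, return $(c,U)$.
\item Obtain $\hat g$ from Lemma~\ref{lem:estimators}(2) at the point $c+u$, with $\alpha=\beta/(4R)$. Add the cut $\ip{\hat g}{x-c}\le2\ip{\hat g}{u}$ to $P$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Suppose first that every estimate and search succeeds. In Step 4, success means that the error is at most $\beta/(4R)$ along the coordinate axes and along the directions of $u$, $a-c-u$, and $x^*-c-u$. These directions are fixed before $\hat g$ is drawn.

\emph{The cuts are valid.} We show by induction that both points $x\in\{a,x^*\}$ satisfy every cut with slack at least $\beta$. By Lemma~\ref{lem:john}, $\|u\|$ and $\|x-c-u\|$ are at most $4R$.

If Step 4 is reached from Step 2, then $f(c)\ge f(y_k)+3\beta\ge f^*+3\beta$ for some $k$. Hence
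\[
\ip{\hat g}{x-c}\le f(x)-f(c)+\beta\le-\beta .
\]
If it is reached from Step 3, then $\ip{\hat g}{u}\ge3\beta$, and
\[
\ip{\hat g}{x-c-u}\le f(x)-f(c+u)+\beta\le2\beta\le\ip{\hat g}{u}-\beta .
\]
In both cases the slack is at least $\beta$, and $\hat g\ne0$.

\emph{There are few cuts.} Since $2\ip{\hat g}{u}\le\frac12\|\hat g\|_C$, Lemma~\ref{lem:progress} applies to each cut. Initially $\Psi=2d\ln\varrho-d$. Every cut has $\|\hat g\|\le L+\beta/\varrho$. So $P$ always contains the ball of radius $r_0=\beta/(L+\beta/\varrho)\le\varrho$ about $x^*$, and $\Psi(P)\ge2d\ln r_0-2d$. The number of cuts is therefore at most
\[
100d\big(1+2\ln(1+L\varrho/\beta)\big)=\tO(d).
\]
This also gives $|U|=\tO(d)$. We abort if the number of cuts exceeds this bound or if $P$ loses its interior.

\emph{The output is correct.} Part 2 of the theorem is Lemma~\ref{lem:john}. For part 1, consider the last iteration and put $y_0=a$. Since $y_k-y_{k-1}=c-y_k$, convexity and the outcome of Step 2 give $f(y_k)-f(y_{k-1})\le5\beta$. Also $f(c)-f(y_K)\le3LR\cdot2^{-K}\le\beta$. Thus $f(c)\le f^*+(5K+2)\beta$, and
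\[
f(c+u)\le f(c)+\alpha_u\le f^*+(5K+8)\beta\qquad\text{for all }u\in U .
\]

\emph{Implementation and cost.} For Step 3, consider the procedure that picks $u\in U$ uniformly, estimates $\alpha_u$ within $\beta$ with failure probability $\xi$, and accepts if the estimate is at least $5\beta$. If some $\alpha_u$ exceeds $6\beta$, it accepts with probability at least $1/(2|U|)$. In that case amplitude amplification~\cite{BHMT}, with $q=O(\sqrt{|U|}\log(1/\xi))$ calls, returns an accepting run with probability at least $1-\xi$. If it returns none, we conclude that all $\alpha_u\le6\beta$.

Accepting runs with $\alpha_u<4\beta$ have probability at most $\xi$ in the original procedure. Since $j$ rounds of amplification multiply accepting amplitudes by at most $2j+1$, such a run is returned with probability $O(q^2\xi)$.

Because $\|u\|\le R/\sqrt d$, Step 3 costs
\[
\tO\Big(\sqrt d\,\Big(1+\frac{\sigma R}{\sqrt d\,\beta}\Big)\Big)=\tO\big(\sqrt d+\sigma R/\beta\big)
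\]
queries. Steps 2 and 4 cost $\tO(1+\sigma R/\beta)$. To finish, take $\xi=\delta/\poly(d,K)$, apply a union bound, and sum the costs over the $\tO(d)$ iterations.
\end{proof}

\section{Query complexity of quantum stochastic convex optimization}\label{sec:main}

Theorem~\ref{thm:round} bounds function values on a polytope, whereas Theorem~\ref{thm:descent} needs a bound on gradients everywhere. The following lemma closes this gap by summing dilates of the objective.

\begin{lemma}\label{lem:radial}
Let $\bar f\colon\R^d\to[0,\infty)$ be convex and $L$-Lipschitz, with $\bar f(w)=0$. Let $Q=-Q\subset\B_R$ be a convex body on which $\bar f\le2\Delta$. Let $K\ge1$ be an integer with $2^K\ge2LR/\Delta$, and let $0<\delta\le1$. Set $\theta=\delta/(4K)$, $\lambda=1+\theta$, and
\[
\phi(x)=\sum_{k=0}^K2^{-k}\bar f(\lambda^kx).
\]
Then $\phi$ is convex and $4L$-Lipschitz, $\phi\ge\bar f$, $\phi(0)\le4\Delta$, and $\phi(\lambda^{-K}w)\le\delta\Delta$. Moreover,
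\[
\max_{v\in Q}\ip{\nabla\phi(x)}{v}\le4\phi(x)/\theta+9\Delta\qquad\text{for all }x .
\]
\end{lemma}

\begin{proof}
We have $\lambda^K\le2$ and $0\in Q$. This gives the Lipschitz bound and $\phi(0)\le4\Delta$, and convexity and $\phi\ge\bar f$ are immediate. By convexity, $\bar f(\lambda^{k-K}w)\le(1-\lambda^{-K})\,2\Delta\le2K\theta\Delta$. Summing over $k$ gives $\phi(\lambda^{-K}w)\le\delta\Delta$.

For $v\in Q$, the point $y+(\theta/\lambda)v$ is a convex combination of $\lambda y$ and $v$, with weights $1/\lambda$ and $\theta/\lambda$. Hence
\[
\frac\theta\lambda\ip{\nabla\bar f(y)}{v}\le\bar f\Big(y+\frac\theta\lambda v\Big)\le\frac{\bar f(\lambda y)+2\theta\Delta}{\lambda}.
\]
Apply this to the terms $k<K$ of $\nabla\phi(x)=\sum_k(\lambda/2)^k\nabla\bar f(\lambda^kx)$, and bound the last term using the Lipschitz constant. We obtain
\[
\ip{\nabla\phi(x)}{v}\le2\sum_{k<K}2^{-k}\Big(\frac{\bar f(\lambda^{k+1}x)}\theta+2\Delta\Big)+2^{1-K}LR\le\frac{4\phi(x)}\theta+9\Delta .\qedhere
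\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add the known function $L\cdot\mathrm{dist}(x,\B_R)$ to $f$. This preserves $f^*$, the minimizer $x^*$, and the variance. It also ensures that projecting onto $\B_R$ never increases the objective. The Lipschitz constant at most doubles, and we continue to call it $L$.

Let $K=\lceil\log_2(3LR/\epsilon)\rceil$ and $\delta=1/(66K)$. Starting from $a=0$, we run one stage for each $\Delta=LR,LR/2,\dots$ that exceeds $\epsilon$. A stage turns a $\Delta$-optimal point $a\in\B_R$ into a $(\Delta/2)$-optimal point in $\B_R$, and fails with probability at most $22\delta$. There are at most $K$ stages, so all of them succeed with probability at least $2/3$.

\emph{One stage.} Let $S_\Delta=\sigma R/\Delta\le S$, and apply Theorem~\ref{thm:round} with
\[
\beta=\Delta\cdot\max\{1,\ S_\Delta^{1/2}d^{-1/4}\}.
\]
Shrink its output towards $a$ by setting
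\[
\vartheta=\frac{\Delta}{(5K+8)\beta},\qquad o=a+\vartheta(c-a),\qquad Q=\vartheta\conv(U).
\]
By convexity, $\bar f(x):=f(o+x)-f^*$ is at most $2\Delta$ on $Q$. It vanishes at
\[
w=x^*-o=(x^*-c)-(1-\vartheta)(a-c)\ \in\ \big(48d\cdot\conv(U)\big)\cap\B_{3R}.
\]
Let $\phi$ be given by Lemma~\ref{lem:radial}. A weighted sum of $K+1$ independent samples is a QSGO $g$ for $\phi$, with variance at most $\sum_k(\lambda/2)^{2k}\sigma^2\le6\sigma^2$. Implementing it does not require $f^*$.

Apply Theorem~\ref{thm:descent} to $\phi$ with $V=96d\cdot U$, $D=6R$, and $u=\lambda^{-K}w$. Its first two hypotheses hold by Lemma~\ref{lem:radial}. For the third, split $g(x)$ into $e_1=\nabla\phi(x)$ and the noise $e_2=g(x)-\nabla\phi(x)$. This gives
\[
\big(\E\|g(x)\|_*^2\big)^{1/2}\le\frac{96d}{\vartheta}\Big(\frac{4\phi(x)}\theta+9\Delta\Big)+15\sigma R .
\]
So we may take $G=864d/(\vartheta\theta)+15S_\Delta=\tO(d\beta/\Delta+S_\Delta)$. We obtain $x$ with $\bar f(x)\le\phi(x)\le\Delta/2$, and we return the projection of $o+x$ onto $\B_R$.

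\emph{Query complexity.} The stage uses
\[
\tO\Big(\frac{d\sigma R}{\beta}+d^{3/2}\Big)+\tO\Big(\frac{d^{3/2}\beta}{\Delta}+\sqrt d\,S_\Delta\Big)
=\tO\big(\sqrt d\,S+d^{5/4}\sqrt S+d^{3/2}\big)
\]
queries. If $S\ge\sqrt d$, then $d^{3/2}\le d^{5/4}\sqrt S$, and~\eqref{eq:main} follows. If $S<\sqrt d$, we instead apply~\cite[Theorem 7]{MOSZ} to the original function. It solves Problem~\ref{prob:sco} with $\tO(dS+d)$ queries, and $dS\le d^{5/4}\sqrt S$ in this range. The bound $\tO(\sqrt d\,S+d^2)$ follows from $2d^{5/4}\sqrt S\le\sqrt d\,S+d^2$.

\emph{The second bound.} Omit the rounding. In each stage, apply Theorem~\ref{thm:descent} to $\phi(x)=f(a+x)-f^*$ with $u=x^*-a$ and $D=4R$, letting $V$ consist of the signed coordinate vectors of length $\sqrt d\,D$. Then $\mathcal D=\B_D$ and $\|e\|_*\le D\|e\|$. So $G=4(L+\sigma)R/\Delta$ is admissible, and the total cost is $\tO(\sqrt d\,(L+\sigma)R/\epsilon)$.
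\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $S\ge d^{3/2}$, quantum stochastic convex optimization costs no more than estimating one gradient, up to logarithms, however large the Lipschitz constant is. For smaller $S$ our bound has the extra term $d^{5/4}\sqrt S$. This term arises because the geometry is fixed before the descent begins, and Lemma~\ref{lem:work} does not allow the kinetic energy to be learned along the trajectory. We leave open whether an adaptive version can lower the threshold $d^{3/2}$, and whether our query bounds can be achieved with few gates.

\end{document}
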